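# The Law of the Gittins Ranking of a Markov Chain with Exponential Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask in what order the Elimination algorithm for the generalized Gittins index removes the states of a finite Markov chain whose costs are random. For independent exponential costs we find the joint law of this ranking and of all the indices. If the exponential rates form an excessive measure, the ranking is exactly an internal diffusion limited aggregation, and the rank of every state has a log-concave tail. The last fact follows from a formula for aggregation probabilities as mixed volumes. For an irreducible chain without discounting and with invariant rates, the ordered indices have i.i.d. exponential spacings, whatever the transition matrix. For a homogeneous chain with infinitely many accessible states and i.i.d. exponential costs, the undiscounted index is uniformly distributed.

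*MSC:* primary 60J10, 60G40; secondary 90C40, 52A39

*Key words:* Gittins index, Markov chain, Elimination algorithm, Internal DLA, Mixed volumes

**1. Introduction.** This paper has two aims. The first is to describe how the Gittins index ranks the states of a Markov chain (MC) whose costs have been drawn at random. The second is to obtain distribution-free laws for the index, and a log-concavity theorem for a well-known growth model.

Our starting point is Sonin (2008). He defined the Generalized Gittins Index (GGI) as the largest expected reward per chance of termination, and computed it by eliminating the states in decreasing order of index. This order depends on the costs through a long recursion. We show that for independent exponential costs it is itself a MC. Its transition rates come from the termination probabilities that the algorithm already computes.

We fix the following notation. Except in Theorems 3 and 4, $X$ is a finite set of $n$ states. The matrix $P=\{p(x,y)\}$ is substochastic with row sums $\beta(x)$. With probability $1-\beta(x)$ the MC $(Z_i)$ *terminates*, that is, moves from $x$ to an absorbing point $x_*\notin X$ at which all functions vanish. Given a *cost* $f>0$ and a *weight* $w\ge0$ on $X$, put

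$$T(x)=\inf_{\tau>0}\frac{E_x\sum_{i<\tau}f(Z_i)}{E_x\sum_{i<\tau}w(Z_i)}. \tag{1}$$

The infimum is over stopping times with finite mean, and a ratio with zero denominator is $+\infty$. Take the reward to be $c=-f$. If $w=1-\beta$, the denominator is the probability of termination, and $-T$ is the GGI $\alpha$. If $w=1$, then $-T$ is the classical index $\gamma$ of Gittins (1979).

In the finite case we always assume:

**(A)** *The MC leaves every proper subset of $X$ with probability one, by termination or otherwise. From every state, some state with $w>0$ is accessible.*

This holds for both indices if termination is accessible from every state. It holds for $\gamma$ if $P$ is stochastic and irreducible.

The costs will be random but known, so $\tau$ may depend on them. The symbols $\mathbf P,\mathbf E$ refer to their randomness. The *ranking* lists the states in increasing order of $T$, that is, in decreasing order of index.

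Section 3 gives the law of the ranking and connects it with aggregation. Section 4 treats the undiscounted index, and Section 5 the rank of a given state. Earlier work is discussed in Section 6.

**2. The Elimination Algorithm as a Filling Process.** For a proper subset $S\subset X$, let $P_S$ be the restriction of $P$ to $S$, and let $N_S=(I-P_S)^{-1}\ge0$. Eliminating $S$ turns a function $g$ into

$$g^S(x)=g(x)+\sum_{y,z\in S}p(x,y)N_S(y,z)g(z),\qquad x\notin S. \tag{2}$$

This is the expected sum of $g$ before the first positive time at which the MC is outside $S$. For $w=1-\beta$, the number $w^S(x)$ is the termination probability of $x$ in the reduced model.

By (A), $w^S(x)>0$ for some $x\notin S$. Indeed, follow a path from outside $S$ to a state of positive weight, and take its last point outside $S$.

Sonin's algorithm starts from $S_0=\varnothing$, $t_0=0$, and sets

$$t_{k+1}=\min_{x\notin S_k}\frac{f^{S_k}(x)}{w^{S_k}(x)},\qquad S_{k+1}=S_k\cup\{x_{k+1}\}, \tag{3}$$

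where $x_{k+1}$ is a minimizer. Put $e_k=f^{S_k}-t_kw^{S_k}$ outside $S_k$. The following lemma is essentially known. We prove it because we allow $w$ to vanish.

**Lemma 1.** *We have $0<t_1\le\dots\le t_n<\infty$ and $T(x_k)=t_k$. For $k<n$ and $x\notin S_k$,*

$$e_k(x)=f(x)-\sum_{j<k}(t_{j+1}-t_j)\,w^{S_j}(x). \tag{4}$$

**Proof.** For $0\le k<n$ let $g_k=t_{k+1}w-f$. Let $v_k$ equal $N_{S_k}g_k$ on $S_k$ and zero elsewhere. Then $g_k+Pv_k=v_k$ on $S_k$. Outside $S_k$,

$$g_k+Pv_k=t_{k+1}w^{S_k}-f^{S_k}\le0,$$

with equality at $x_{k+1}$.

Suppose $k+1<n$. The equation $v_k=g_k+Pv_k$ holds on all of $S_{k+1}$, so $v_k=N_{S_{k+1}}g_k$ there. Outside $S_{k+1}$, the nonnegative function $-(g_k+Pv_k)$ therefore equals both $e_{k+1}$ and $e_k-(t_{k+1}-t_k)w^{S_k}$. This proves (4) and shows that $t_{k+2}\ge t_{k+1}$. Hence $g_{k+1}\ge g_k$, and $v_{k+1}\ge v_k\ge\dots\ge v_0=0$.

Thus, for every $k<n$, we have $v_k\ge0$ and $v_k\ge g_k+Pv_k$ on $X$. By optional stopping, $E_x\sum_{i<\tau}g_k(Z_i)\le v_k(x)$. Taking $x=x_{k+1}$ gives $T(x_{k+1})\ge t_{k+1}$. The first positive time outside $S_k$ gives equality. ∎

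Formula (4) suggests the following *filling process* on a finite set $Y$. Each state $x$ has a capacity $\xi(x)>0$. For each proper subset $S\subset Y$ we are given a nonzero vector $\lambda_S\ge0$ vanishing on $S$, with total mass $\Lambda_S$. All states start empty. While the set of full states is $S$, liquid enters $x$ at rate $\lambda_S(x)$. Let $S(t)$ be the set of full states at time $t$, and let

$$\zeta_t=\int_0^t\lambda_{S(s)}\,ds\le\xi$$

be the vector of contents.

**Lemma 2.** *Let the capacities be independent standard exponential variables. Then almost surely the states fill one at a time. The order $z_1,z_2,\dots$ and the successive waiting times $y_1,y_2,\dots$ have joint density*

$$\prod_k\lambda_{S_{k-1}}(z_k)\exp(-\Lambda_{S_{k-1}}y_k),\qquad S_k=\{z_1,\dots,z_k\}. \tag{5}$$

*Thus $S(t)$ is a continuous time MC in which $x$ joins $S$ at rate $\lambda_S(x)$.*

**Proof.** If two states fill together, then $\xi$ is a combination of fewer than $|Y|$ of the vectors $\lambda_S$. This has probability zero.

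An order can occur only if all the numbers $\lambda_{S_{k-1}}(z_k)$ are positive. It then occurs with waiting times $y_k>0$ exactly when

$$\xi=\sum_ky_k\lambda_{S_{k-1}}.$$

The map $y\mapsto\xi$ is triangular, with determinant $\prod_k\lambda_{S_{k-1}}(z_k)$. Also $\sum_x\xi(x)=\sum_ky_k\Lambda_{S_{k-1}}$. A change of variables gives (5). ∎

**3. The Law of the Ranking.** Let the costs $f(x)$ be independent and exponential, with rates $\mu(x)>0$. Put

$$\lambda_S(x)=\mu(x)w^S(x)\quad(x\notin S),\qquad \Lambda_S=\sum_{x\notin S}\lambda_S(x). \tag{6}$$

**Theorem 1.** *Almost surely the indices are distinct. For any ordering $z_1,\dots,z_n$ of $X$, with $S_k=\{z_1,\dots,z_k\}$,*

$$\mathbf P\big(T(z_1)<\dots<T(z_n)\big)=\prod_{k=1}^n\frac{\lambda_{S_{k-1}}(z_k)}{\Lambda_{S_{k-1}}}. \tag{7}$$

*Along the actual ranking, the normalized spacings $\Lambda_{S_{k-1}}(t_k-t_{k-1})$, $1\le k\le n$, are independent standard exponential variables. They are independent of the ranking.*

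**Proof.** Run the filling process with capacities $\xi=\mu f$ and rates (6). Suppose that its first $k$ steps agree with those of the algorithm. By (4), the free capacity of $x\notin S_k$ at time $t_k$ is $\mu(x)e_k(x)$. The next state therefore fills after a time $\min_x e_k(x)/w^{S_k}(x)$. By (3) this time is $t_{k+1}-t_k$, and the state is $x_{k+1}$.

Hence $T(x)$ is the time at which $x$ fills. The capacities are independent standard exponential variables, so Lemma 2 applies. ∎

**Example 1.** Take the transition matrix of Example 1 in Sonin (2008), with $w=1-\beta$ and i.i.d. exponential costs. All three termination probabilities are $0.1$, so each state is equally likely to come first. After state 1 is eliminated, the termination probabilities of states 2 and 3 are $23/140$ and $16/140$. The ranking $1,2,3$ has probability $\frac13\cdot\frac{23}{39}=\frac{23}{117}$.

We now recall *internal diffusion limited aggregation* (IDLA), introduced by Meakin and Deutch (1986) and Diaconis and Fulton (1991). Particles are released one at a time from a distribution $\nu$. Each follows a given MC until it is at an unoccupied state, possibly its starting state, and then stays there.

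The measure $\mu$ is *excessive* if $\mu P\le\mu$. For instance, constant rates are excessive when the column sums of $P$ are at most one. For excessive $\mu$, the reversed matrix

$$\hat p(y,x)=\mu(x)p(x,y)/\mu(y)$$

is substochastic. Put

$$\Lambda=\sum_x\mu(x)w(x),\qquad \nu=\mu w/\Lambda,\qquad R(y,x)=\hat p(y,x)+\Big(1-\sum_z\hat p(y,z)\Big)\nu(x). \tag{8}$$

The stochastic matrix $R$ describes the reversed chain, restarted from $\nu$ whenever it terminates.

**Theorem 2.** *If $\mu$ is excessive, the ranking has the same law as the order of occupation in IDLA with matrix $R$ and source $\nu$. Moreover, $\Lambda_S/\Lambda$ is the probability that the reversed chain, started from $\nu$, reaches $X\setminus S$ before terminating.*

**Proof.** By (2), $\lambda_S(x)$ is a sum over paths $x=y_0,y_1,\dots,y_j$, with $j\ge0$ and $y_1,\dots,y_j\in S$. The term of such a path is

$$\mu(x)p(y_0,y_1)\cdots p(y_{j-1},y_j)w(y_j)=\Lambda\,\nu(y_j)\,\hat p(y_j,y_{j-1})\cdots\hat p(y_1,y_0).$$

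So $\lambda_S(x)/\Lambda$ is the probability that the reversed chain, started from $\nu$, first visits $X\setminus S$ at $x$. Summing over $x$ gives the second assertion.

The restriction of $\hat P$ to $S$ is similar to the transpose of $P_S$. The reversed chain therefore leaves $S$ or terminates with probability one. A particle moving by $R$ makes independent attempts until one of them reaches $X\setminus S$. It settles at $x$ with probability $\lambda_S(x)/\Lambda_S$, as in (7). ∎

Sonin observed that $\alpha$ and $\gamma$ are no longer proportional when $\beta$ varies. Theorem 2 shows what they still share. Both rankings are generated by the same reversed chain, with sources proportional to $\mu(1-\beta)$ and to $\mu$, respectively.

**Example 2.** Consider simple random walk on the torus $(\mathbb Z/N\mathbb Z)^2$, $N\ge3$, with $\beta(0)=0$ and $\beta=1$ elsewhere. Take $w=1-\beta$ and i.i.d. exponential costs. Then $\nu=\delta_0$, and $R$ is simple random walk. For $N>2k$, the $k$ states with the largest GGI have exactly the law of the classical planar IDLA cluster of $k$ particles. By Theorem 1 of Jerison et al. (2012), with probability tending to one as $k\to\infty$, this set lies between two discs of radii $\sqrt{k/\pi}\pm C\log k$.

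**4. Distribution-Free Laws for the Undiscounted Index.** In this section $P$ is stochastic and $w=1$, so $T=-\gamma$.

**Corollary 1.** *Let $P$ be irreducible, and let the costs be independent and exponential with rates satisfying $\mu P=\mu$. Then $t_1<\dots<t_n$ are distributed as the first $n$ points of a Poisson process of rate $\sum_x\mu(x)$. They are independent of the ranking.*

**Proof.** The reversed chain is irreducible and never terminates. Hence $\Lambda_S=\Lambda$ for every proper $S$, and Theorem 1 applies. ∎

In particular, for i.i.d. exponential costs the ordered indices have the same law for *all* irreducible doubly stochastic matrices of a given size. Up to a shift, no other continuous law of costs has this property. In the next statement costs may have either sign, since adding a constant to $f$ adds it to $T$.

**Proposition 1.** *Let $n=3$, and let the costs be i.i.d. with a continuous distribution function $G$. If the law of $(t_1,t_2)$ is the same for all irreducible doubly stochastic matrices, then $G$ is a shifted exponential law.*

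**Proof.** On $\mathbb Z/3\mathbb Z$ take $p(x,x+1)=a$ and $p(x,x-1)=1-a$, where $0\le a\le1$. The first state eliminated has the smallest cost $s=t_1$. The two remaining weights become $1+a$ and $2-a$. With $\bar G=1-G$, formula (4) gives

$$\mathbf P(t_1\in ds,\ t_2-t_1>y)=3\,\bar G(s+(1+a)y)\,\bar G(s+(2-a)y)\,G(ds).$$

Compare a general $a$ with $a=1/2$, and put $z=s+3y/2$. By continuity, for every $s$ in the support of $G$,

$$\bar G(z-h)\bar G(z+h)=\bar G(z)^2\qquad\text{if } z>s,\quad 0\le h\le(z-s)/3.$$

If the support had a finite right endpoint, we could put $z+h$ at that endpoint with $h>0$ small and get a contradiction. Hence $\bar G>0$. The continuous function $\log\bar G$ satisfies Jensen's equation locally on $(s,\infty)$, so it is affine there. This holds for every $s$ in the support, which proves the claim. ∎

We turn to countable $X$. Call $P$ *homogeneous* if the permutations of $X$ that preserve $P$ act transitively. Every random walk on a countable group is homogeneous. We keep definition (1), in which bounded stopping times suffice by truncation.

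**Theorem 3.** *Let $P$ be stochastic and homogeneous, with infinitely many states accessible from each state. Let the costs be i.i.d. and nonnegative, with mean $\theta\in(0,\infty)$. Then for $0<t<\theta$ the point $(\mathbf P(T(x)<t),\,t)$ lies in the closed convex hull of*

$$\big\{\big(\mathbf P(f(x)<h),\ \mathbf E\min(f(x),h)\big):h\ge0\big\}. \tag{9}$$

*In particular, if the costs are exponential, then $\gamma(x)$ is uniformly distributed on $(-\theta,0)$.*

**Proof.** For $0<b\le1$, let $u_b$ be the increasing limit of the iterates, started at zero, of the map

$$u\mapsto(t-f+bPu)^+.$$

Then $u_b(x)$ is the supremum of $E_x\sum_{i<\tau}b^i(t-f(Z_i))$ over bounded $\tau\ge0$. Hence $T(x)<t$ if and only if $u_1(x)>0$. Each iterate is continuous and nondecreasing in $b$, so $u_b\uparrow u_1$ as $b\uparrow1$. Therefore

$$\mathbf P(u_b(x)>0)\to\mathbf P(T(x)<t). \tag{10}$$

For $b<1$ the map is a contraction, and $u_b$ is its unique bounded fixed point. Let $v$ be the unique bounded function that vanishes at $x$ and satisfies the fixed point equation at all other states. The variable $H=t+bPv(x)$ is independent of $f(x)$.

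If $f(x)\ge H$, then $v$ satisfies the equation at $x$ too, so $u_b=v$. If $f(x)<H$, then $u_b(x)>0$. Otherwise uniqueness would give $u_b=v$, and the equation would fail at $x$. In both cases

$$t+bPu_b(x)-u_b(x)=\min(f(x),H).$$

By homogeneity, $\mathbf EPu_b(x)=\mathbf Eu_b(x)$. Consequently

$$\mathbf P(u_b(x)>0)=\mathbf P(f(x)<H),\qquad t-(1-b)\mathbf Eu_b(x)=\mathbf E\min(f(x),H).$$

By independence, this pair of numbers lies in the closed convex hull of (9). In view of (10), it remains to prove that $(1-b)\mathbf Eu_b(x)\to0$.

Under the joint law of the costs and the MC, the law of the sequence $(f(Z_i))$ does not depend on the starting state. The sequence is therefore stationary.

The state $x$ is not positive recurrent. If it were, its class would be infinite, while homogeneity would give all states of that class the same stationary probability. So $P_x(Z_i=x)\to0$.

Choose $K$ with $\mathbf E\min(f(x),K)>t$. The covariances of the sequence $\min(f(Z_i),K)$ are proportional to these return probabilities. By Birkhoff's theorem and a variance calculation, its averages converge almost surely to its mean. Hence

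$$M=\sup_{j\ge0}\sum_{i<j}(t-f(Z_i))<\infty\quad\text{almost surely.}$$

By Abel summation, every discounted partial sum is at most $M$. It is also at most $t/(1-b)$. Thus

$$0\le(1-b)\mathbf Eu_b(x)\le\mathbf EE_x\min((1-b)M,t)\to0.$$

For exponential costs, $\mathbf E\min(f(x),h)=\theta\,\mathbf P(f(x)<h)$. The set (9) then lies on a line, and $\mathbf P(T(x)<t)=t/\theta$. ∎

For example, suppose that the mean residual cost $\mathbf E(f(x)-h\mid f(x)\ge h)$ never exceeds $\theta$. Then $\mathbf E\min(f(x),h)\ge\theta\,\mathbf P(f(x)<h)$ for all $h$. Hence $\mathbf P(T(x)<t)\le t/\theta$ for every MC in Theorem 3.

**5. Mixed Volumes and the Rank of a State.** The rank of a state is the number of steps that the algorithm needs to reach it. To study it, we first prove a formula for IDLA with an arbitrary MC.

Let $R$ be any stochastic matrix on a countable set. Let $D$ be a set of $m\ge1$ states, $m<\infty$, which the MC leaves with probability one from every starting point. For $z_1,\dots,z_k\in D$, let $F(z_1,\dots,z_k)$ be the probability that IDLA particles released from these states all settle in $D$. The function $F$ is symmetric, by the abelian property of Diaconis and Fulton (1991). It vanishes for $k>m$.

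For $x\in D$ and $S\subseteq D$, let $H_S(x,\cdot)\in\mathbb R^D$ be the restriction to $D$ of the law of the first position outside $S$, starting from $x$. Define the polytopes

$$K_x=\operatorname{conv}\{H_S(x,\cdot):S\subseteq D\},\qquad \Delta=\{\zeta\in\mathbb R^D:\zeta\ge0,\ |\zeta|\le1\},$$

where $|\zeta|$ is the sum of the coordinates.

We use two classical facts; see Schneider (2014), Chapters 5 and 7. First, the mixed volume $V$ of $m$ compact convex sets in $\mathbb R^m$ is symmetric and Minkowski linear in each argument, with $V(K,\dots,K)=\operatorname{vol}K$. Second, it satisfies the Alexandrov–Fenchel inequality

$$V(K,L,C_3,\dots,C_m)^2\ge V(K,K,C_3,\dots,C_m)\,V(L,L,C_3,\dots,C_m). \tag{11}$$

We write $K[j]$ for $j$ copies of $K$.

**Theorem 4.** *For $0\le k\le m$,*

$$F(z_1,\dots,z_k)=m!\,V(K_{z_1},\dots,K_{z_k},\Delta[m-k]). \tag{12}$$

*Consequently, for any source $\nu$, the probability $F_k$ that the first $k$ particles all settle in $D$ satisfies $F_k^2\ge F_{k-1}F_{k+1}$ for all $k\ge1$.*

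**Proof.** Measures are written as row vectors on $D$. For a nonzero $r\ge0$, put

$$K(r)=\{\zeta\ge0:\ \zeta=r+u(R_D-I)\text{ for some }u\ge0\}.$$

This is a polytope, because the constraints imply $u\le r(I-R_D)^{-1}$. For $S\subseteq D$, let $u_S$ be the expected occupation measure before leaving $S$, starting from $r$. It vanishes outside $S$, and

$$rH_S=r+u_S(R_D-I). \tag{13}$$

First we show that

$$K(r)=\sum_{x\in D}r(x)K_x. \tag{14}$$

Given a function $\varphi$ on $D$, let $v=\max(\varphi,R_Dv)$ be the value of the optimal stopping problem with reward $\varphi$ in $D$ and reward zero on exit. For $\zeta\in K(r)$,

$$\zeta\varphi\le\zeta v=rv+u(R_D-I)v\le rv.$$

By (13), equality holds for $\zeta=rH_S$ with $S=\{v>\varphi\}$. So the support function of $K(r)$ at $\varphi$ is $rv$. Taking $r=\delta_x$ gives $K(\delta_x)=K_x$, and linearity in $r$ gives (14).

Next, merge all states outside $D$ into a single point $\partial$. Run the filling process on $D\cup\{\partial\}$ with independent standard exponential capacities. For $S\subseteq D$, let $\lambda_S$ be the exit measure from $S$, starting from $r$. Once $\partial$ is full, the rates may be chosen arbitrarily. Let $\sigma$ be the time at which $\partial$ fills.

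By Lemma 2, up to time $\sigma$ the process is IDLA with source $r/|r|$, with particles released at the times of a Poisson process of rate $|r|$. Therefore

$$\mathbf P(\sigma>1)=e^{-|r|}\sum_{k=0}^m\frac1{k!}\sum_{z_1,\dots,z_k\in D}r(z_1)\cdots r(z_k)F(z_1,\dots,z_k). \tag{15}$$

We compute the same probability geometrically. We claim that $\sigma>1$ if and only if

$$\text{some }\zeta\in K(r)\text{ satisfies }\ \zeta\le\xi_D\ \text{ and }\ |r|-|\zeta|<\xi(\partial). \tag{16}$$

Put $\kappa(y)=1-\sum_{z\in D}R(y,z)$ and $U_t=\int_0^tu_{S(s)}\,ds$. By (13), for $t\le\sigma$ the contents of $D$ are $tr+U_t(R_D-I)$, and the content of $\partial$ is $U_t\kappa$. If $\sigma>1$, the contents of $D$ at time 1 satisfy (16).

Conversely, suppose that $\zeta=r+u(R_D-I)$ satisfies (16), but $\sigma\le1$. Let $S\subseteq D$ be the set of full states just before $\sigma$. On $S$,

$$\sigma r+U_\sigma(R_D-I)=\xi\ge\sigma r+u(R_D-I).$$

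Thus $d=u-U_\sigma$ satisfies $d(I-R_D)\ge0$ on $S$. Outside $S$ we have $d=u\ge0$. Hence $d_S(I-R_S)\ge0$, where $d_S$ is the restriction to $S$. Multiplying by $(I-R_S)^{-1}\ge0$ gives $d\ge0$ on all of $D$. Then

$$\xi(\partial)=U_\sigma\kappa\le u\kappa=|r|-|\zeta|,$$

contrary to (16). The claim is proved.

Replace the variable $\xi(\partial)$ by $y=|\xi_D|+\xi(\partial)-|r|$. The Jacobian is one, and the density becomes $e^{-|r|-y}$. Up to a null set, (16) says that $y>0$ and $\xi_D\in K(r)+y\Delta$. These conditions already force the capacities to be nonnegative. Hence

$$\begin{aligned}
\mathbf P(\sigma>1)&=e^{-|r|}\int_0^\infty e^{-y}\operatorname{vol}(K(r)+y\Delta)\,dy\\
&=e^{-|r|}\sum_{k=0}^m\frac{m!}{k!}\,V(K(r)[k],\Delta[m-k]).
\end{aligned}$$

Expand the last expression by (14) and compare it with (15). The two polynomials in $r$ agree, and both have symmetric coefficients. This gives (12).

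Finally, a particle released outside $D$ cannot settle in $D$. Averaging (12) over the starting states therefore gives

$$F_k=m!\,V(K_\nu[k],\Delta[m-k]),\qquad K_\nu=\sum_{x\in D}\nu(x)K_x.$$

For $1\le k<m$, apply (11) to $K_\nu$ and $\Delta$. For $k\ge m$, we have $F_{k+1}=0$. ∎

The log-concavity also applies to classical IDLA on $\mathbb Z^d$: *for every $B\subseteq\mathbb Z^d$, the probability that the first $k$ particles settle outside $B$ is log-concave in $k$.* For a given $k$, take $D$ to be the set of points outside $B$ within $k$ steps of the origin.

We return to the finite model of Section 3. For a nonempty set $B\subseteq X$, let $\rho_B=\min\{k:x_k\in B\}$.

**Theorem 5.** *Let the costs be independent and exponential, with an excessive measure of rates. Then the sequence $\mathbf P(\rho_B>k)$, $k\ge0$, is log-concave. Equivalently, $\mathbf P(\rho_B=k\mid\rho_B\ge k)$ is nondecreasing wherever it is defined. In particular,*

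$$\mathbf P(\rho_B>j+k)\le\mathbf P(\rho_B>j)\,\mathbf P(\rho_B>k).$$

**Proof.** The case $B=X$ is trivial. Otherwise take $D=X\setminus B$, with $R$ and $\nu$ as in (8). The chain $R$ leaves $D$ with probability one, since after each restart it does so with probability $\Lambda_D/\Lambda>0$. By Theorem 2, $\mathbf P(\rho_B>k)=F_k$. Now apply Theorem 4 and use $F_0=1$. ∎

**Example 3.** Excessivity cannot simply be dropped. Take three states, with $w=1-\beta$. Let states 1 and 2 terminate at once. Let state 3 terminate with probability $L^{-2}$ and otherwise move to state 1. Take $\mu=(1,1,L)$ and $B=\{2\}$.

The initial rates (6) are $1,1,1/L$. After state 1 is eliminated, the two remaining rates are $1$ and $L$. As $L\to\infty$, both $\mathbf P(\rho_B>1)$ and $\mathbf P(\rho_B>2)$ tend to $1/2$. Log-concavity therefore fails for large $L$.

**6. Comparison with Related Results.** The algorithm (3) is that of Sonin (2008), and the stopping problems used in Lemma 1 and Theorem 3 are those of Whittle (1980). Identity (4) is a form of the adaptive greedy recursion of Bertsimas and Niño-Mora (1996). These papers treat fixed rewards. We know of no earlier formula for the law of the ranking of a general MC.

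Lemma 2 is a version of the exponential threshold construction used for epidemics by Sellke (1983). With exit measures as rates, the filling process is a divisible sandpile with random capacities. Levine and Peres (2010) proved that IDLA and the sandpile with equal capacities have the same scaling limit on $\mathbb Z^d$. With exponential capacities the correspondence is exact at every time.

Two special cases of Section 4 are classical. For $p(x,y)=1/n$ and i.i.d. exponential costs, Corollary 1 is the representation of exponential order statistics in Rényi (1953). For the deterministic shift on $\mathbb Z$, the uniform law in Theorem 3 concerns the infimum of successive sample means. This is the Poisson form of a theorem of Daniels (1945); see Takács (1967). Theorem 3 extends it to every homogeneous MC with infinitely many accessible states.

The curve (9) is the total time on test transform of Barlow and Campo (1975). The balance of expectations in the proof of Theorem 3 is analogous to conservation of density in Levine et al. (2016). Optimal stopping in random scenery is used to study sandpile stabilization by Bou-Rabee et al. (2026).

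For simple random walk on a segment and $k=m$, the probabilities in (12) are normalized mixed Eulerian numbers, which Postnikov (2009) defined as mixed volumes. For their connection with random walks see Babson and Steingrímsson (2012) and Petrov (2018). Nadeau and Tewari (2023) treat biased walks on a segment, and Berget et al. (2020) use mixed Eulerian numbers to prove log-concavity for matroids. Theorem 4 allows an arbitrary MC, with no reversibility, and any number of particles. The case $k<m$, where the simplex appears, is what gives Theorem 5.

**7. Extensions and Open Problems.** Adding a multiple of $w$ to the reward shifts every index by the same constant. The ranking results therefore also cover rewards $c=c_0w-f$, which may be positive. We have no analogue of (7) for nonexponential costs.

For a given law of costs, we do not know which points of the convex hull in Theorem 3 are attained by homogeneous chains. It would also be useful to describe the cases of equality in Theorem 5 in terms of the transition graph.
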